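# A Short Proof of the Identifiability of Principal Causal Effects With Auxiliary Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal causal effects compare potential outcomes within latent subgroups determined by an intermediate variable. Jiang and Ding (2020) showed that an auxiliary variable identifies these effects without an outcome model, either under principal ignorability or under auxiliary independence and completeness. We give one short argument for both cases. It uses a single identity twice, requires no outcome density, and needs completeness only for bounded functions. Their main theorem and their five other non-parametric theorems each follow in a few lines. We also revisit their two semi-parametric theorems. The one for location-scale families is false as stated; we give a counterexample and prove a corrected version.

## 1 Introduction

A variable measured between a treatment and an outcome cannot be handled like a baseline covariate, because the treatment may change it. Frangakis and Rubin (2002) therefore grouped units by the pair of its potential values. The average treatment effects in these groups are the principal causal effects (PCEs). Each unit reveals only one member of the pair, so the data are mixtures over groups, and identification amounts to separating these mixtures.

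Two lines of work use an auxiliary variable for this purpose. Jo and Stuart (2009), Ding and Lu (2017) and Jiang et al. (2022) assumed principal ignorability and weighted the outcomes by principal scores. Ding et al. (2011) and Jiang et al. (2016) assumed auxiliary independence and solved linear equations, and Luo et al. (2022) extended this approach to confounded strata. These papers concern binary intermediate variables. Jiang and Ding (2020), hereafter JD, treated general ones under both assumptions. We regard their Theorem 8, the most general result under auxiliary independence, as the main theorem. All theorem numbers refer to the August 2020 arXiv version.

This paper proves that theorem by an argument that also covers principal ignorability. Both assumptions say that a potential outcome depends on the treatment, the stratum and the auxiliary variable only through one of the last two. With this observation, we need no separate arguments for the two assumptions, for constant and non-constant control intermediate variables, or for discrete and continuous ones. JD's importance-sampling lemma, choice of invertible submatrices and outcome densities all become unnecessary.

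The simplification has limits. JD's proof of Theorem 8 is already brief, and we keep its step of applying completeness to the difference of two candidates. That device goes back to Lehmann and Scheffé (1950) and is standard in identification (Newey and Powell, 2003); D'Haultfoeuille (2011) and Yang et al. (2019) used its bounded form. The gain is therefore modest for Theorem 8 alone, and larger for the six non-parametric theorems together. We do not treat JD's parametric outcome models.

We write $A\perp\!\!\!\perp B\mid C$ for conditional independence, $\mathbf 1(\cdot)$ for an indicator, and $\Phi$ for the standard Normal distribution function. Variables take values in Euclidean spaces, sets and functions are Borel, and equalities between random variables hold almost surely.

## 2 Notation and Assumptions

The treatment is $Z\in\{0,1\}$ and the auxiliary variable is $W$. Under treatment $z$, the intermediate variable would be $S_z$ and the outcome would be $Y_z$, with $\mathbb E|Y_z|<\infty$. We observe $(Z,W,S,Y)$, where $S=S_Z$ and $Y=Y_Z$. The principal stratum is $U=(S_1,S_0)$, and the PCEs are
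$$\tau_u=\mathbb E(Y_1-Y_0\mid U=u),$$
defined for almost every $u$. A quantity is *identifiable* if it is the same under any two laws that satisfy the assumptions and give the same distribution of $(Z,W,S,Y)$.

**Assumption 1.** $Z\perp\!\!\!\perp (Y_1,Y_0,U)\mid W$, and $\pi_z(W)=\mathbb P(Z=z\mid W)>0$ for $z=0,1$.

JD use the positivity of $\pi_z(W)$ implicitly, when they condition on $(Z=z,W)$ or divide by the propensity score.

**Assumption 2** (principal ignorability). $Y_z\perp\!\!\!\perp U\mid W$ for $z=0,1$.

**Assumption 3** (auxiliary independence). $Y_z\perp\!\!\!\perp W\mid U$ for $z=0,1$.

Put $T=W$ under Assumption 2 and $T=U$ under Assumption 3. In either case, for every set $B$,
$$\mathbb P(Y_z\in B\mid U,W,Z)=\mathbb P(Y_z\in B\mid T).\tag{1}$$
Indeed, Assumption 1 removes $Z$ from the conditioning, and the other assumption removes $U$ or $W$.

Let $\mathcal P_{s_0}$ be the family of distributions $\mathbb P(S_1\mid S_0=s_0,W=w)$ indexed by $w$. Define $\mathcal P_{s_1}$ by exchanging the roles of $S_1$ and $S_0$. Such a family is *complete* if any function that integrates to zero under its members vanishes almost surely.

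**Remark 1.** Conditional distributions are defined only up to null sets. Hence "its members" means almost all $w$, under the law of $W$ given $S_z=s_z$. JD's theorems need this reading too: if a binary $S_1$ is independent of a continuous $W$, redefining $\mathbb P(S_1\mid W=w)$ at one point would otherwise produce a complete family. For bounded functions, "almost all" and "all" agree when $W$ is discrete, or when the conditional probability of each set is continuous in $w$ on the support.

Table 1 shows where each theorem of JD appears below.

**Table 1.** The theorems of JD and their counterparts.

| Theorem in JD | Setting | Tool in JD's proof | Here |
|---|---|---|---|
| 1, 6 | Principal ignorability | Importance-sampling lemma | Theorem 2 |
| 3, 8 | Auxiliary independence, general $S$ | Integral equations for outcome densities | Theorem 3 |
| 2, 7 | Auxiliary independence, discrete $S$ | Inversion of submatrices | Corollary 1 |
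| 4 | Exponential family | Cited completeness theorem | Corollary 2 |
| 5 | Location-scale family | Cited completeness lemma | Example 1, Proposition 2 |

## 3 General control intermediate variable

### 3.1 One result for both assumptions

**Theorem 1.** Suppose that Assumption 1 holds together with Assumption 2 or 3, and that $\mathbb P(U\mid W)$ is identifiable. Fix $z$. If, for every bounded function $g$,
$$\mathbb E\{g(T)\mid S_z,W\}=0\quad\Longrightarrow\quad g(T)=0,\tag{2}$$
then the distribution of $(Y_z,U,W,Z)$ is identifiable. If (2) holds for $z=0,1$, then the PCEs are identifiable.

By (1), the difference between two candidate laws on the event $\{Y_z\in B\}$ is described by a single bounded function $g(T)$. Observable events show that $g(T)$ has conditional mean zero, and (2) then makes the difference vanish on all events. Appendix A gives the full proof.

### 3.2 Principal ignorability

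Condition (2) is automatic when $T=W$. In this case (1) also gives an explicit formula. Let the principal score $e_u(W)$ be the conditional density of $U$ given $W$ with respect to a $\sigma$-finite measure $\lambda$, and let $e_u=\mathbb E\{e_u(W)\}$.

**Theorem 2** (JD, Theorem 6). Under Assumptions 1 and 2, if the principal score is identifiable, then the PCEs are identified by
$$\tau_u=\mathbb E\left\{\frac{e_u(W)}{e_u}\frac{ZY}{\pi_1(W)}\right\}-\mathbb E\left\{\frac{e_u(W)}{e_u}\frac{(1-Z)Y}{\pi_0(W)}\right\}.$$

### 3.3 Auxiliary independence

When $T=U$, completeness implies (2). This gives the main theorem of JD.

**Theorem 3** (JD, Theorem 8). Let Assumptions 1 and 3 hold, and let $\mathbb P(U\mid W)$ be identifiable.

(a) Completeness of every $\mathcal P_{s_0}$ identifies $\mathbb P(Y,S_1,S_0,W\mid Z=0)$.

(b) Completeness of every $\mathcal P_{s_1}$ identifies $\mathbb P(Y,S_1,S_0,W\mid Z=1)$.

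(c) The two conditions together identify the PCEs.

For discrete variables, the conclusion also holds one value of $S_z$ at a time. Suppose that $S$ takes $K$ values and $W$ takes finitely many. Let $M_{z,s}$ be the matrix with entries $\mathbb P(S_{1-z}=k\mid S_z=s,W=w)$. It has one row for each value $k$, and one column for each $w$ with $\mathbb P(S_z=s,W=w)>0$.

**Corollary 1** (JD, Theorem 7). Let Assumptions 1 and 3 hold, and let $\mathbb P(U\mid W)$ be identifiable. If $\operatorname{rank}(M_{z,s}^\top M_{z,s})=K$, then $\mathbb P(Y_z\mid S_{1-z},S_z=s)$ is identifiable. If this holds for all $z$ and $s$, then the PCEs are identifiable.

Condition (2) cannot be weakened without restricting the outcome.

**Proposition 1.** Fix a law of $(U,W,Z)$ with $Z\perp\!\!\!\perp U\mid W$ and $0<\pi_1(W)<1$. Suppose that (2) fails for $T=U$ and some $z$. Then this law has two extensions with binary outcomes that satisfy Assumptions 1 and 3, give the same observed distribution, and have different PCEs.

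## 4 Constant control intermediate variable

**Assumption 4.** $S_0$ is constant.

Under Assumptions 1 and 4, the treated arm identifies $\mathbb P(S_1\mid W)=\mathbb P(S\mid Z=1,W)$, so $\mathbb P(U\mid W)$ is identifiable. Moreover, $U$ is a function of $S_1$, so (2) holds for $z=1$. Theorem 2, Corollary 1 and Theorem 3 therefore give Theorems 1, 2 and 3 of JD, respectively. Under auxiliary independence, it remains only to check that, for bounded $g$,
$$\mathbb E\{g(S_1)\mid W\}=0\quad\Longrightarrow\quad g(S_1)=0.\tag{3}$$

### 4.1 Exponential families

**Corollary 2** (JD, Theorem 4). Let Assumptions 1, 3 and 4 hold. Suppose that $S_1$ given $W=w$ has density $b(s)c(w)\exp\{\eta(w)^\top t(s)\}$ with respect to a $\sigma$-finite measure $\lambda$, where $t$ is one-to-one. If the support of $\eta(W)$ contains an open ball in $\mathbb R^d$, where $d$ is the length of $\eta$, then the PCEs are identifiable.

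The support of $\eta(W)$ plays the role of the range of $\eta$ once null sets are disregarded, as in Remark 1. It contains that range when $\eta$ is continuous on the support of $W$.

### 4.2 Location-scale families

Now let $S_1$ given $W=w$ be distributed as $h(w)+\sigma(w)\epsilon$, with $\sigma(w)>0$. Suppose that $\epsilon$ has a continuously differentiable density $f$ and a characteristic function $\phi$ such that, for some $C,\delta>0$,
$$0<|\phi(t)|\le Ce^{-\delta|t|}\ \text{ for all } t,\qquad \int|xf'(x)|\,dx<\infty.\tag{4}$$

Theorem 5 of JD asserts identifiability for continuous $W$ and arbitrary continuously differentiable $h$ and $\sigma$. It assumes (4), square integrability of $f$, and linear independence of the location-scale transforms of $f$. The standard Normal density meets these conditions. The assertion fails when $h$ and $\sigma$ are both constant, and it can fail even when both are strictly increasing.

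**Example 1.** We use the textbook incomplete family $N(w,w^2)$. Let $W$ be uniform on $(1,2)$, let $S_1\mid W=w\sim N(w,w^2)$, and let $S_0=Y_1=0$. Let $Z$ be a fair coin independent of everything else. Consider two choices of the control outcome:

- $Y_0=\mathbf 1(S_1>0)$;
- $Y_0\sim\text{Bernoulli}\{\Phi(1)\}$, independently of $(S_1,W)$.

Both satisfy Assumptions 1, 3 and 4. Because $\mathbb P(S_1>0\mid W)=\Phi(1)$, they give the same observed distribution. However, the PCE at $S_1=s$ is $-\mathbf 1(s>0)$ under the first and $-\Phi(1)$ under the second.

Example 1 refutes Theorem 5 and Lemma 1 of JD as printed. They attribute the lemma to Hu and Shiu (2018), and we make no claim about the formulation in that paper. The next proposition gives a valid sufficient condition and a general obstruction.

**Proposition 2.** Let Assumptions 1, 3 and 4 hold. Consider the location-scale model with continuous $h$ and $\sigma$, and suppose that (4) holds.

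(a) If $\sigma$ is constant and $h$ is non-constant on some open ball in the support of $W$, then the PCEs are identifiable.

(b) If $h=a+b\sigma$ for constants $a$ and $b$, then the PCEs are not identifiable without restrictions on the outcome.

For example, suppose that the support of $W$ is an interval and that $h$ and $\sigma$ are affine. Then the PCEs are identifiable exactly when $\sigma$ is constant and $h$ is not.

## 5 Discussion

### 5.1 Comparing the two assumptions

Principal ignorability and auxiliary independence enter the argument only through (1). Under the former, $T$ is observed and (2) is automatic. Under the latter, $T$ is partly latent, and Proposition 1 shows that (2) is exactly what is needed. The proof of Theorem 1 applies to any function $T$ of $(U,W)$ that satisfies (1). Taking $T=(U,X)$ for a subvector $X$ of $W$ covers auxiliary independence given covariates.

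### 5.2 Remaining questions

Like JD, we assume that $\mathbb P(U\mid W)$ is identifiable when $S_0$ is not constant, for instance through monotonicity or a known copula. Proposition 2 does not classify all heteroscedastic models. By Theorem 1 and Proposition 1, such a classification is equivalent to deciding when (3) holds.

## Appendix A: Proofs of the theorems

This appendix uses only the basic properties of conditional expectation and does not depend on Appendix B.

*Proof of Theorem 1.* Let $\mathbb P$ and $\mathbb P'$ satisfy the assumptions and give the same observed distribution. They agree on $(U,W,Z)$, because $(W,Z)$ is observed and $\mathbb P(U\mid W,Z)=\mathbb P(U\mid W)$ is identifiable. Fix a set $B$ and put
$$g(T)=\mathbb P(Y_z\in B\mid T)-\mathbb P'(Y_z\in B\mid T),$$
so that $|g|\le1$. By (1), every event $A$ determined by $(U,W,Z)$ satisfies
$$\mathbb P(Y_z\in B,\,A)-\mathbb P'(Y_z\in B,\,A)=\mathbb E\{g(T)\mathbf 1(A)\}.\tag{5}$$

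Take $A=\{Z=z,\ (S_z,W)\in D\}$. The left side of (5) is zero, because it concerns an observed event. The right side equals $\mathbb E[g(T)\pi_z(W)\mathbf 1\{(S_z,W)\in D\}]$. Since $D$ is arbitrary and $\pi_z(W)>0$,
$$\mathbb E\{g(T)\mid S_z,W\}=0.\tag{6}$$

By (2), $g(T)=0$. Hence (5) vanishes for all $A$ and $B$, and the two laws agree on $(Y_z,U,W,Z)$. In particular, they give the same $\mathbb E(Y_z\mid U)$. $\square$

*Proof of Theorem 2.* By treating positive and negative parts separately, we may assume $Y_z\ge0$. By (1), $m(W)=\mathbb E(Y_z\mid W)$ equals $\mathbb E(Y_z\mid U,W,Z)$. Using this twice gives, for every set $D$,
$$\mathbb E\{Y_z\mathbf 1(U\in D)\}=\int_D\mathbb E\{e_u(W)m(W)\}\,\lambda(du)=\int_D\mathbb E\left\{e_u(W)\frac{\mathbf 1(Z=z)Y}{\pi_z(W)}\right\}\lambda(du).$$
The left side also equals $\int_D\mathbb E(Y_z\mid U=u)\,e_u\,\lambda(du)$, so the integrands agree almost everywhere. Divide by $e_u$ and subtract the case $z=0$ from the case $z=1$. $\square$

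*Proof of Theorem 3.* Let $g$ be bounded with $\mathbb E\{g(U)\mid S_0,W\}=0$. For almost every $s_0$, the function $g(\cdot,s_0)$ integrates to zero under the members of $\mathcal P_{s_0}$, so it vanishes almost surely given $S_0=s_0$. Thus $g(U)=0$, which is (2) for $z=0$. The case $z=1$ is symmetric. Theorem 1 gives all three parts, because $Y=Y_z$ when $Z=z$. $\square$

## Appendix B: Proofs of the corollaries and propositions

### Appendix B.1: Proofs of the corollaries

*Proof of Corollary 1.* Equation (6) was derived without (2). At $S_z=s$ it reads $M_{z,s}^\top v=0$, where $v$ lists the values of $g$ on the $K$ strata with $S_z=s$. The matrix $M_{z,s}$ has rank $K$, so $v=0$. Thus $\mathbb P(Y_z\in B\mid U)$ is identifiable on these strata for every $B$. Letting $z$ and $s$ vary gives the PCEs. $\square$

*Proof of Corollary 2.* We verify (3) by the classical argument (Lehmann and Romano, 2006, Theorem 4.3.1), and claim no simplification of this step. Let $O$ be the ball, let $g$ be bounded with $\mathbb E\{g(S_1)\mid W\}=0$, and put
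$$L(\theta)=\int g(s)b(s)e^{\theta^\top t(s)}\lambda(ds).$$
On a dense subset of $O$, the integral $\int be^{\theta^\top t}d\lambda$ is finite and $L(\theta)=0$. By convexity, that integral is finite throughout $O$. Hence $L$ is holomorphic on $O+i\mathbb R^d$ and vanishes on $O$, so it vanishes identically.

For fixed $\theta\in O$, the image under $t$ of the finite signed measure $gbe^{\theta^\top t}\lambda$ therefore has zero Fourier transform, and is zero. A one-to-one Borel map sends Borel sets to Borel sets, so the measure itself is zero. Thus $gb=0$ almost everywhere, and $g(S_1)=0$. $\square$

### Appendix B.2: Proofs of the propositions

*Proof of Proposition 1.* Choose $g$ violating (2), scaled so that $|g|\le1/2$. Let $\xi$ be uniform on $(0,1)$ and independent of $(U,W,Z)$. Put $Y_{1-z}=0$ and $Y_z=\mathbf 1\{\xi\le1/2\pm g(U)\}$. Both signs satisfy Assumptions 1 and 3, and both give
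$$\mathbb P(Y=1\mid Z=z,S,W)=1/2\pm\mathbb E\{g(U)\mid S_z,W\}=1/2.$$
The observed distributions thus coincide, while the PCEs differ by $2|g(u)|$ in absolute value. $\square$

The proof of Proposition 2 uses two classical results.

- **The three-lines theorem** (Rudin, 1987, Theorem 12.8). Let $G$ be bounded and continuous on $0\le\operatorname{Im}\zeta\le r$ and holomorphic inside. If $|G|\le M_0$ on the lower edge and $|G|\le M_1$ on the upper edge, then $|G|\le M_0^{1-\theta}M_1^{\theta}$ on $\operatorname{Im}\zeta=\theta r$ for $0\le\theta\le1$.
- **Wiener's theorem** (Wiener, 1932). If the Fourier transform of $f\in L^1(\mathbb R)$ has no zeros, then the translates of $f$ span a dense subspace of $L^1(\mathbb R)$.

The use of Wiener's theorem for location families is well known (Ghosh and Singh, 1966; Mattner, 1993). An extra step is needed here because the location ranges only over an interval.

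*Proof of Proposition 2.* By (4) and Fourier inversion, $f$ extends holomorphically to $|\operatorname{Im}\zeta|<\delta$, and $f'$ is bounded on $|\operatorname{Im}\zeta|\le\delta/2$. Also, $f'$ is integrable on $\mathbb R$, by (4) and continuity.

(a) Rescale $S_1$ so that $\sigma=1$ on the ball. Let $|g|\le1$ and $\mathbb E\{g(S_1)\mid W\}=0$. The function $F(x)=\int g(s)f(s-x)\,ds$ is continuously differentiable, with $F'(x)=-\int g(s)f'(s-x)\,ds$. We have $F\{h(w)\}=0$ on a dense subset of the ball, and hence on all of it. So $F$ vanishes on an interval of positive length.

We next show that $F'$ is real analytic. Let $D_0=[-1,1]$ and $D_n=\{s:2^{n-1}<|s|\le2^n\}$ for $n\ge1$, and define the holomorphic functions
$$G_n(\zeta)=e^{-\zeta^2}\int_{D_n}g(s)f'(s-\zeta)\,ds.$$
On $|\operatorname{Im}\zeta|\le\delta/2$ we have $|G_n|\le C_12^n$, with $C_1$ independent of $n$. For real $x$ and $n\ge1$, the inequality $2^{n-1}\le|s-x|+|x|$ on $D_n$ gives
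$$|G_n(x)|\le2^{1-n}e^{-x^2}\int(|y|+|x|)\,|f'(y)|\,dy\le C_12^{-n},$$
after enlarging $C_1$. The three-lines theorem, applied on each side of the real axis, yields $|G_n|\le C_12^{-n/2}$ on $|\operatorname{Im}\zeta|\le\delta/8$. Hence $\sum_nG_n$ is holomorphic inside this strip. On the real axis it equals $-e^{-x^2}F'(x)$.

Thus $F'$ is real analytic, and $F$ vanishes everywhere because it vanishes on an interval. So $g$ integrates to zero against every translate of $f$. By Wiener's theorem, $g=0$ almost everywhere. Since $S_1$ has a density, (3) holds and Theorem 1 applies.

(b) The analytic density $f$ vanishes on no interval, so $p=\mathbb P(\epsilon>-b)$ lies in $(0,1)$. Given $W$, the variable $S_1-a$ is distributed as $\sigma(W)(b+\epsilon)$. Therefore $g(s)=\mathbf 1(s>a)-p$ violates (3), and Proposition 1 applies. $\square$
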